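\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf On the Cost of Reversing a Consensus of Coevolving Actions and Opinions: A Square-Root Law for Homogeneous Agents\\ on Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We study how much broadcasting is needed to move a population with coevolving actions and opinions from one consensus to the other. We consider $n$ agents with equal parameters on a two-layer network with symmetric weights or, counting each agent in proportion to its degree, on any undirected network shared by the two layers. We prove that every control law that completes the reversal by time $t$ has total effort at least of order $n/\min\{\sqrt t,\sqrt n,\Delta,1/\Phi\}$, where $\Delta$ and $\Phi$ are the maximum degree and the conductance of the communication layer. On symmetric networks, $k$ targeted agents never convert more than $O(k^2)$ others. We then build symmetric networks on which a single pulse attains the bound up to a constant, provided that all agents update within a fixed window. In this setting, the largest saving of time-varying over constant inputs is a factor of order $\sqrt n$. Finally, for independent random activation, we give a local feedback law that is optimal up to a constant when $\Delta$ or $1/\Phi$ is bounded.
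\end{abstract}

\section{Introduction}\label{sec:intro}

An information campaign against an established social norm usually reaches a small part of a population and relies on peer influence to reach the rest. Whether this works depends both on what people do and on what they think, and the two need not agree~\cite{centola}. A planner would like to know how far peer influence can multiply the effect of a campaign, and how long this takes.

Early models with both variables treat the action as a quantized opinion~\cite{martins}. The coevolutionary model of~\cite{zino2020,hassan} keeps them separate. Each agent revises a binary action and a continuous opinion by a joint best response to the actions it observes and the opinions it hears.

The problem of steering this model between its two consensus states was studied in~\cite{tcns} for a committed minority. There, finding the smallest minority was shown to be NP-complete, and the complete graph was solved. Raineri, Ye, and Zino~\cite{source} then replaced commitment with a broadcast, and asked for control laws with small total effort. They search for a smallest constant target set with a method based on~\cite{como}, and use feedback to release its members over time. Their guarantee is that feedback costs no more than the constant input from which it starts. This leaves open how small the effort can be, whether saving effort must cost time, and how much could be gained from graded inputs, pulses, or new targets, which they propose as extensions.

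We answer these questions, up to constant factors, for the class of homogeneous populations on reciprocal networks. The answer is a square-root law. On a symmetric network, a campaign that reaches $k$ agents converts $O(k\sqrt t)$ agents by time $t$, and $O(k^2)$ agents in all. This holds for all weights and all control laws, and some networks attain it. The law is caused by the opinions. Whenever an action changes, the surrounding opinions readjust and dissipate part of a potential that only the broadcast can supply.

The closest results concern models with actions alone. In coordination games, contagion from a finite set requires a threshold of at most $1/2$~\cite{morris}, and our model lies exactly at this value. On unweighted graphs, Peleg~\cite{peleg} proved $\Omega(\sqrt n)$ bounds on sets that take over majority dynamics monotonically, whereas $18$ vertices can suffice without monotonicity~\cite{berger}. With weights, one committed agent can convert a path at linear speed (Section~\ref{sec:examples}), so the majority game obeys no law like ours. Bounds on time and cost in terms of conductance were obtained in~\cite{fast} for an evolutionary process. Our proofs borrow ideas from motion by mean curvature~\cite{bk,mbo}, whose graph analogues and pinning effects are studied in~\cite{vg}.

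Our contribution has three parts. First, we prove a lower bound on the effort of every control law in terms of the deadline, the population size, the degree, and the conductance (Theorem~\ref{th:lower}). Second, we construct symmetric networks that match it in all four quantities at once (Theorem~\ref{th:pulse}), which determines the largest possible advantage of time-varying control. Third, for random activation, we give a local feedback law whose effort is within a constant factor of the optimum on reciprocal networks of bounded degree and on reciprocal expanders (Theorem~\ref{th:feedback}).

\section{Model and Problem Statement}\label{sec:model}

\subsection{Coevolutionary Model with Broadcasting}

\textit{Agents.} Each agent $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, has an action $x_i(t)\in\{-1,+1\}$ and an opinion $y_i(t)\in[-1,1]$. Initially, $\vect x(0)=\vect y(0)=-\vect 1$. Actions are observed through a matrix $\mat A$ and opinions are communicated through a matrix $\mat W$. Both are stochastic and irreducible, and self-loops are allowed. A controller chooses a content $\iota(t)\in[-1,1]$ and intensities $\vect\gamma(t)\in[0,1]^n$. To \emph{target} agent $i$ means to set $\gamma_i=1$ and $\iota=1$.

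\textit{Update process.} At time $t$, the agents in a set $\mathcal R(t)$ are active, and the others keep their state. As in~\cite[Proposition~1]{source}, an active agent with parameters $\lambda_i,\beta_i$ computes
\begin{align*}
m_i&=(1-\gamma_i)(\mat W\vect y)_i+\gamma_i\iota,\\
\delta_i&=2\beta_i(1-\lambda_i)m_i+(1-\beta_i)(\mat A\vect x)_i .
\end{align*}
Its new action $x_i'$ is the sign of $\delta_i$, with $x_i'=x_i$ if $\delta_i=0$. Its new opinion is $y_i'=(1-\lambda_i)m_i+\lambda_ix_i'$.

\begin{assumption}\label{a:window}
Every agent is active at least once in any $T$ consecutive steps.
\end{assumption}

\begin{assumption}\label{a:model}
All agents have the same parameters $\lambda\in(0,1)$ and $\beta\in(0,1]$, with $2\beta(1-\lambda)>1-\beta$. The network is \emph{reciprocal}: there are weights $\mu_i>0$, with $\sum_i\mu_i=n$, such that $\mu_ia_{ij}=\mu_ja_{ji}$ and $\mu_iw_{ij}=\mu_jw_{ji}$ for all $i,j$.
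\end{assumption}

Our lower bounds do not use Assumption~\ref{a:window}. The inequality in Assumption~\ref{a:model} is necessary for control: if it fails, then $\delta_i\le0$ whenever $\vect x=-\vect1$, and no action ever changes. Reciprocity holds with $\vect\mu=\vect1$ if $\mat A$ and $\mat W$ are symmetric, in which case we call the network \emph{symmetric}. It also holds if $\mat A=\mat W$ is the row-normalized adjacency matrix of any weighted undirected graph, with $\mu_i$ proportional to the weighted degree.

We write $\mu(\mathcal S)=\sum_{i\in\mathcal S}\mu_i$ and $\ip{\vect f}{\vect h}=\sum_i\mu_if_ih_i$, with norm $\|\cdot\|$. For this inner product, $\mat A$ and $\mat W$ are self-adjoint contractions. The \emph{degree} $\Delta$ is the largest number of positive entries in a row of $\mat W$, and the \emph{conductance} is
\[
\Phi=\min_{0<\mu(\mathcal S)\le n/2}\ \frac{1}{\mu(\mathcal S)}\sum_{i\in\mathcal S,\,j\notin\mathcal S}\mu_iw_{ij}\ \in(0,1].
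\]

We rescale the state as $\vect u=(\vect1+\vect x)/2$ and $\vect v=(\vect1+\vect y)/2$, and we set
\[
\alpha=\frac{2\beta(1-\lambda)}{2\beta(1-\lambda)+1-\beta}\in(\tfrac12,1].
\]
With $p_i=(1-\gamma_i)(\mat W\vect v)_i+\gamma_i(1+\iota)/2$, the sign of $\delta_i$ is that of $\alpha p_i+(1-\alpha)(\mat A\vect u)_i-\frac12$, and $v_i'=(1-\lambda)p_i+\lambda u_i'$. In particular, an active targeted agent moves to $u_i=v_i=1$.

\subsection{Problem Statement}

Let $\mathcal A(t)=\{i:x_i(t)=+1\}$. The \emph{reversal time} is $t^*=\inf\{t:\mathcal A(t)=\mathcal V\}$.

\begin{definition}
The \emph{effort} and the \emph{audience} up to time $t$ are
\[
J(t)=\sum_{i}\mu_i\sum_{s<t}\gamma_i(s),\qquad K(t)=\sum_i\mu_i\max_{s<t}\gamma_i(s).
\]
\end{definition}

Clearly $K(t)\le J(t)$. On a symmetric network, $J$ is the cost used in~\cite{source}, and for binary inputs $K$ counts the agents ever addressed. In general, $J$ lies between $\min_i\mu_i$ and $\max_i\mu_i$ times that cost. Some weighting is unavoidable, since targeting the center of a star converts all its leaves.

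\begin{problem}\label{problem}
Under Assumption~\ref{a:model}, determine the least effort with which any control law, on any network of given size, degree, and conductance, can achieve $t^*\le t$.
\end{problem}

\section{A Lower Bound for Arbitrary Inputs}\label{sec:lower}

The following result holds along every trajectory. It therefore covers graded, pulsed, randomized, and closed-loop laws, even those that know the future activations.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{a:model}, let $C_1=240/(\lambda^4(1-\lambda))$. For every input, every activation sequence, and every $t\ge1$,
\begin{equation}\label{eq:law}
\mu(\mathcal A(t))\le C_1K(t)\min\{\sqrt t,\sqrt n,\Delta,1/\Phi\}.
\end{equation}
On a symmetric network, also $|\mathcal A(t)|\le C_1^2K(t)^2$. In particular, whenever $t^*<\infty$,
\begin{equation}\label{eq:effort}
J(t^*)\ge K(t^*)\ge\frac{n}{C_1\min\{\sqrt{t^*},\sqrt n,\Delta,1/\Phi\}}.
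\end{equation}
\end{theorem}

We first reduce the problem to a synchronous process with constant input. For $\vect g\in[0,1]^n$, the \emph{upper process} starts from $\hat{\vect u}(0)=\hat{\vect v}(0)=\vect0$. It sets $\hat u_i(s+1)=1$ if
\begin{equation}\label{eq:upper-u}
\alpha(\mat W\hat{\vect v}(s))_i+(1-\alpha)(\mat A\hat{\vect u}(s))_i+g_i\ge\tfrac12,
\end{equation}
and $\hat u_i(s+1)=0$ otherwise. With $\hat{\vect p}(s)=\mat W\hat{\vect v}(s)+\vect g$, it then sets
\begin{equation}\label{eq:upper-v}
\hat{\vect v}(s+1)=(1-\lambda)\hat{\vect p}(s)+\lambda\hat{\vect u}(s+1).
\end{equation}

\begin{lemma}\label{lem:compare}
The upper process is non-decreasing in time, and $\hat v_i(s)\le1/\lambda$. If $g_i=\max_{s<t}\gamma_i(s)$ for all $i$, then $\vect u(s)\le\hat{\vect u}(s)$ and $\vect v(s)\le\hat{\vect v}(s)$ for all $s\le t$.
\end{lemma}
\begin{proof}
The update map preserves the componentwise order and the process starts at the least nonnegative state, so it is non-decreasing. The bound follows by induction from $(1-\lambda)(1/\lambda+1)+\lambda=1/\lambda$. Suppose that the comparison holds at $s<t$. For inactive agents it persists by monotonicity. An active agent has $p_i\le\hat p_i(s)$, so if it chooses $+1$, then \eqref{eq:upper-u} holds. Hence $u_i(s+1)\le\hat u_i(s+1)$, and \eqref{eq:upper-v} gives the comparison of the opinions.
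\end{proof}

Until the end of the proof of Theorem~\ref{th:lower} we deal only with the upper process, and we drop the hats. Set $\vect p(-1)=\vect0$, so that \eqref{eq:upper-v} also holds for $s=-1$, and let
\[
\vect q(s)=\vect p(s)-\vect p(s-1)\ge\vect0,\qquad s\ge0.
\]
The next estimate is uniform in time, although the input is never switched off. It is proved in Appendix~A.

\begin{proposition}\label{prop:energy}
Under Assumption~\ref{a:model}, let $B=4\ip{\vect g}{\vect1}/(\lambda^2(1-\lambda))$. For all $s\ge0$, each of the following quantities is at most $B$:
\begin{gather*}
\ip{\vect v(s)}{(\mat I-\mat W)\vect v(s)},\qquad\|\vect v(s)-\vect u(s)\|^2,\\
\|\vect p(s)-\vect u(s+1)\|^2,\qquad\sum\nolimits_{r\ge0}\|\vect q(r)\|^2 .
\end{gather*}
\end{proposition}

The third bound says that, at any time, few agents hear a mixed message, that is, have $p_i$ far from both $0$ and $1$. A fast reversal would have to push many agents quickly through this narrow stage, which the fourth bound forbids. To quantify this, we adapt the argument of Bronsard and Kohn~\cite{bk} for the time regularity of Allen--Cahn interfaces.

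\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\vect g$ as in Lemma~\ref{lem:compare}, so that $C_1K(t)=60B/\lambda^2$. It suffices to bound $M(t)$, where $M(s)=\|\vect u(s)\|^2$ is the weight of the agents with $u_i(s)=1$.

\textit{Time.} Let $f(z)=\max\{0,\min\{z,1-z\}\}$ and $F(z)=\int_0^zf$. The function $f$ is $1$-Lipschitz and vanishes at $0$ and $1$. Hence $f(p_i(s))\le|p_i(s)-u_i(s+1)|$, and
\[
F(p_i(s))-F(p_i(s-1))\le f(p_i(s))q_i(s)+\tfrac12q_i(s)^2 .
\]
Summing over $i$ and $s<t$, the Cauchy--Schwarz inequality and Proposition~\ref{prop:energy} give
\[
\sum\nolimits_i\mu_iF(p_i(t-1))\le\sqrt B\sum\nolimits_{s<t}\|\vect q(s)\|+\tfrac12B .
\]
If $u_i(t)=1$, then either $p_i(t-1)\ge\frac12$, so that $F(p_i(t-1))\ge\frac18$, or $|p_i(t-1)-u_i(t)|>\frac12$. The agents of the second kind have weight at most $4B$. Therefore
\begin{equation}\label{eq:length}
M(t)\le8\sqrt B\sum\nolimits_{s<t}\|\vect q(s)\|+8B .
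\end{equation}
The sum is at most $\sqrt{tB}$, so $M(t)\le16B\sqrt t$.

\textit{Size.} By \eqref{eq:upper-v}, for $s\ge1$,
\begin{equation}\label{eq:q}
\vect q(s)=(1-\lambda)\mat W\vect q(s-1)+\lambda\mat W(\vect u(s)-\vect u(s-1)).
\end{equation}
Thus $\|\vect q(s)\|\le(1-\lambda)\|\vect q(s-1)\|$ unless an action changes at time $s$. Let $\nu$ be the number of agents with $u_i(t)=1$, which we may assume positive. Let $\mathcal Z$ consist of $0$ and of the times $s<t$ at which an action changes. Each agent switches at most once, so $|\mathcal Z|\le2\nu$. Summing a geometric series after each time in $\mathcal Z$ gives
\[
\sum_{s<t}\|\vect q(s)\|\le\frac1\lambda\sum_{s\in\mathcal Z}\|\vect q(s)\|\le\frac{\sqrt{2\nu B}}{\lambda}.
\]
By \eqref{eq:length}, $M(t)\le20B\sqrt\nu/\lambda\le20B\sqrt n/\lambda$. On a symmetric network $M(t)=\nu$, and hence $\nu\le(20B/\lambda)^2$.

\textit{Degree.} Write $\vect u=\vect u(t)$ and $\vect v=\vect v(t)$. Since $\mat I-\mat W$ is positive semidefinite with norm at most $2$,
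\begin{equation}\label{eq:cut}
\begin{split}
\ip{\vect u}{(\mat I-\mat W)\vect u}&\le2\ip{\vect v}{(\mat I-\mat W)\vect v}+4\|\vect v-\vect u\|^2\\&\le6B .
\end{split}
\end{equation}
For each $j$, the quantity $(\mat W\vect u(s))_j$ increases at no more than $\Delta$ times $s$. By \eqref{eq:q}, each increase is at most $q_j(s)/\lambda$. Hence $(\mat W\vect u)_j^2\le\Delta\lambda^{-2}\sum_sq_j(s)^2$, and $\|\mat W\vect u\|^2\le\Delta B/\lambda^2$. By \eqref{eq:cut},
\[
M(t)\le6B+\ip{\vect u}{\mat W\vect u}\le6B+\tfrac12M(t)+\tfrac12\|\mat W\vect u\|^2,
\]
which yields $M(t)\le13\Delta B/\lambda^2$.

\textit{Conductance.} If $n\le60B/\Phi$, then $M(t)\le60B/\Phi$. Otherwise, we show by induction that $M(s)\le6B/\Phi$ for all $s$. Since $\|\vect g\|^2\le B$, Proposition~\ref{prop:energy} gives
\[
\|\vect u(s+1)\|\le\|\vect p(s)\|+\sqrt B\le\|\vect u(s)\|+3\sqrt B .
\]
So $M(s)\le6B/\Phi$ implies $M(s+1)\le30B/\Phi<n/2$. The left side of \eqref{eq:cut} is the weight of the cut around $\{i:u_i=1\}$, and that inequality holds at all times. The definition of $\Phi$ then gives $M(s+1)\le6B/\Phi$.

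Together, the four bounds prove \eqref{eq:law}. Taking $t=t^*$ gives \eqref{eq:effort}.
\end{proof}

For constant inputs, the lower bound on the effort increases as the target set shrinks.

\begin{corollary}\label{cor:constant}
Under Assumption~\ref{a:model}, a constant input with audience $K$ and $t^*<\infty$ has $J(t^*)\ge n^2/(C_1^2K)\ge n/C_1^2$.
\end{corollary}
\begin{proof}
Here $J(t^*)=Kt^*$ and $K\le n$, while \eqref{eq:effort} gives $t^*\ge n^2/(C_1K)^2$.
\end{proof}

The theorem also covers the committed minorities of~\cite{tcns} and small departures from Assumption~\ref{a:model}. Consider a system with arbitrary stochastic matrices $\mat A',\mat W'$ and parameters $\lambda_i\in(0,1)$, $\beta_i\in(0,1]$, and define $\alpha_i$ like $\alpha$. Its distance at agent $i$ from a reference system satisfying Assumption~\ref{a:model} is
\[
d_i=|\lambda_i-\lambda|+|\alpha_i-\alpha|+\sum\nolimits_j\big(|a'_{ij}-a_{ij}|+|w'_{ij}-w_{ij}|\big).
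\]

\begin{corollary}\label{cor:robust}
In such a system, let the agents of a set $\mathcal D$ take arbitrary states from time $1$ on. Then \eqref{eq:law} holds with the $\vect\mu,\Delta,\Phi,C_1$ of the reference system, and with $K(t)$ replaced by $K(t)+\mu(\mathcal D)+\sum_i\mu_id_i/(1-\lambda)$.
\end{corollary}
\begin{proof}
Use the upper process of the reference system, with $g_i=1$ on $\mathcal D$ and $g_i=\min\{1,\max_{s<t}\gamma_i(s)+d_i/(1-\lambda)\}$ elsewhere. If $g_i=1$, then $\hat u_i,\hat v_i\ge1$ from time $1$ on. For any other agent, passing to the reference parameters changes the quantity compared with $\frac12$ by at most $d_i$. It also changes the new opinion, for a given new action, by at most $d_i$. Thus the comparison in Lemma~\ref{lem:compare} still holds, and the rest of the proof is unchanged.
\end{proof}

\section{Pulse Input Approach}\label{sec:pulse}

We now show that Theorem~\ref{th:lower} has the right order in all four quantities simultaneously.

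\begin{theorem}\label{th:pulse}
Let $\lambda,\beta$ be as in Assumption~\ref{a:model}. There is $C_2\ge1$, depending only on $\lambda$, with the following property. For every $n\ge2$ and $\ell\in[1,\sqrt n]$, there are a symmetric network on $n$ agents, with $\mat A=\mat W$, and a set $\mathcal C$ such that
\[
\Delta\le C_2\ell,\qquad1/\Phi\le C_2\ell,\qquad|\mathcal C|\le C_2n/\ell .
\]
Under Assumption~\ref{a:window}, if $\mathcal C$ is targeted during the first $T$ steps and no input is applied afterwards, then $\vect x(t)=\vect1$ for all $t\ge C_2T\ell^2$, and $\vect y(t)\to\vect1$.
\end{theorem}

The construction uses the fact that averaging and thresholding shrink a planar disk at a speed proportional to its curvature~\cite{mbo}. A disk of radius $\ell$ has perimeter of order $\ell$ and area of order $\ell^2$, and it vanishes in time of order $\ell^2$. On a planar grid of bounded degree, such a front would stall by Theorem~\ref{th:lower}. We therefore let each agent represent a whole annulus. The front can then advance by amounts smaller than its curvature.

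\subsection{Construction of the Network}

Let $G$ be the operator that averages a function on $\mathbb R^2$ over the unit disk around each point. For a constant $\eta\in(0,1]$ and $j\ge0$, set
\[
r_j=\eta\sqrt j,\qquad\kappa_j=1/(1+r_j),
\]
and let $\chi_j$ be the indicator of $\{|\xi|<r_j\}$. The annuli $I_j=\{r_{j-1}\le|\xi|<r_j\}$ all have area $\pi\eta^2$. We write $[f]_j$ for the mean of $f$ on $I_j$. Define
\[
h_m=\lambda\sum_{k\ge1}(1-\lambda)^{k-1}G^k\chi_m,\quad\psi_m=(1-\lambda)h_m+\lambda\chi_m .
\]
These functions are radial, take values in $[0,1]$, are non-decreasing in $m$, and satisfy $G\psi_m=h_m$. The function $\psi_m$ is the steady profile of $1-v$ when action $-1$ occupies the disk of radius $r_m$. Appendix~B proves the following.

\begin{lemma}\label{lem:profile}
Let $m\ge1$, $\varepsilon_m=\lambda\kappa_m/160$, and $\omega_m=4\eta\kappa_m/\lambda$.

(a) If $|\xi|\ge r_m$, then $G\chi_m(\xi)$ and $h_m(\xi)$ are at most $\frac12-2\varepsilon_m$.

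(b) On the closure of any $I_j$, both $G\chi_m$ and $h_m$ oscillate by at most $\omega_m$.

(c) $h_m\le h_{m-1}+\omega_m$ everywhere.

(d) There is $H$, depending only on $\lambda$, such that $\psi_m(\zeta)\le H(1-\lambda)h_m(\xi)$ whenever $|\zeta|\ge1$ and $\big||\xi|-|\zeta|\big|\le3$.
\end{lemma}

We fix $\eta=\min\{\lambda^3/2560,\lambda^2/H\}$, so that
\begin{equation}\label{eq:slack}
4\omega_m\le\lambda\varepsilon_m\quad\text{for all }m\ge1 .
\end{equation}
In this section, constants in $O(\cdot)$ depend only on $\lambda$.

We also need \emph{expanders}. There is an absolute constant $\Delta_0$ such that, for every size of at least $2$, some symmetric stochastic matrix has degree at most $\Delta_0$ and conductance at least $1/\Delta_0$. Random $4$-regular graphs provide these for all large sizes~\cite{bollobas}, and complete graphs cover the remaining sizes. If $\ell$ is bounded by a constant, Theorem~\ref{th:pulse} follows by taking an expander and $\mathcal C=\mathcal V$. So we assume that $\ell$ is large.

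Split the agents into $\lfloor n/\ell^2\rfloor$ \emph{modules} of size $n'$ or $n'+1$, where $\ell^2-1\le n'\le2\ell^2$. Each module has
\[
N=n'-\lceil2\sqrt{n'}/\eta^2\rceil
\]
\emph{followers}, numbered $1,\dots,N$. Its other $Q$ agents are \emph{seeds}. Put $L=r_N$. For large $\ell$ we have $L\ge3$, both $L$ and $Q$ are of order $\ell$, and $Q\ge2L/\eta^3$. The set $\mathcal C$ consists of all seeds, so $|\mathcal C|=O(n/\ell)$.

Followers $i,j$ of the same module are joined with weight
\[
w_{ij}=[G(\chi_j-\chi_{j-1})]_i .
\]
This is symmetric because $G$ is self-adjoint and the annuli have equal areas. The remaining weight of follower $i$ is $e_i=[G(1-\chi_N)]_i$. We join $i$ to each seed of its module with weight $e_i/Q$, in both directions.

The function $G(1-\chi_N)$ vanishes for $|\xi|\le L-1$. Hence $\sum_ie_i\le2L/\eta^2$, and $e_i>0$ implies $I_i\subseteq\{L-2\le|\xi|\le L\}$. Each seed thus gives total weight at most $\eta$ to followers. Finally, we join the seeds of all modules by $\frac12$ times an expander matrix, and we put the remaining weight of each seed on a self-loop. The resulting matrix $\mat W=\mat A$ is symmetric and stochastic.

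\subsection{Analysis of the Pulse}

\begin{proof}[Proof of Theorem~\ref{th:pulse}]
\textit{Degree and conductance.} The followers adjacent to any agent correspond to annuli inside a ring of width at most $5$ and outer radius at most $L$. There are at most $10L/\eta^2$ of them. Each agent is also adjacent to $O(\ell)$ seeds, so $\Delta=O(\ell)$.

Consider a cut of weight $c$, and let $\mathcal S$ be a side containing at most half of the seeds. By expansion, $\mathcal S$ contains $O(c)$ seeds. Fix a module. Let $\theta$ be the fraction of its seeds in $\mathcal S$, and let $c'$ be the weight of the cut links that touch its followers. Define $f=\mathbf 1_{\mathcal S}(j)-\theta$ on $I_j$ for $j\le N$, and $f=0$ elsewhere. By the definition of the weights, the mean of $\|f(\cdot+z)-f\|_{L^1}$ over $|z|\le1$ equals $2\pi\eta^2c'$.

If $|z|\ge\frac12$, translation by $\lceil4L\rceil z$ moves $\{|\xi|<L\}$ off itself. So $\|f\|_{L^1}\le\lceil4L\rceil\|f(\cdot+z)-f\|_{L^1}$, and averaging gives $\|f\|_{L^1}=O(\ell c')$. The module therefore has at most $O(\ell c')+N\theta$ followers in $\mathcal S$. Since $N/Q=O(\ell)$, summing over the modules gives $|\mathcal S|=O(\ell c)$. Thus $\mat W$ is irreducible and $1/\Phi=O(\ell)$.

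\textit{The seeds keep action $+1$.} Write $\bar{\vect u}=\vect1-\vect u$ and $\bar{\vect v}=\vect1-\vect v$. Without input, an active agent chooses $+1$ if $(\mat W\bar{\vect u})_i$ and $(\mat W\bar{\vect v})_i$ are both below $\frac12$. Moreover,
\[
\bar v_i'=(1-\lambda)(\mat W\bar{\vect v})_i+\lambda\bar u_i' .
\]
At time $T$, all seeds have $\bar u_i=\bar v_i=0$. Suppose that all seeds have $\bar u_i=0$ and $\bar v_i\le\eta/\lambda$. An active seed then sees $(\mat W\bar{\vect u})_i\le\eta$ and $(\mat W\bar{\vect v})_i\le\eta/\lambda+\eta<\frac12$. It keeps $+1$, and $\bar v_i'\le(1-\lambda^2)\eta/\lambda$. So both properties hold for all $t\ge T$.

\textit{An invariant.} As in the comparison method for traveling fronts~\cite{fife}, we raise the profile by a small constant that absorbs the errors. For $0\le m\le N$, let
\[
\sigma_m=(1-\lambda)\min_{L\le|\xi|\le L+1}h_m(\xi).
\]
For $t\ge T$, we say that $P(m,\varepsilon)$ holds if, in every module,
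\begin{itemize}
\item every follower $j>m$ has action $+1$;
\item every follower $j$ has $\bar v_j\le[\psi_m]_j+\varepsilon$;
\item every seed $j$ has $\bar v_j\le\sigma_m+\varepsilon$.
\end{itemize}
Let $m\ge1$. Consider the function equal to $[\psi_m]_j$ on $I_j$ for $j\le N$, and to $\sigma_m$ elsewhere. By Lemma~\ref{lem:profile}(b), it is at most $\psi_m+\omega_m$ on $\{|\xi|\le L+1\}$. Since $G\psi_m=h_m$, property $P(m,\varepsilon)$ implies, for every follower $i$,
\begin{equation}\label{eq:key}
(\mat W\bar{\vect u})_i\le[G\chi_m]_i,\quad(\mat W\bar{\vect v})_i\le[h_m]_i+\omega_m+\varepsilon .
\end{equation}

\textit{The front forms.} Lemma~\ref{lem:profile}(d), with $|\zeta|=L-1$, gives $\sigma_N\ge\lambda/H\ge\eta/\lambda$. So the seeds always meet their requirement in $P(N,\varepsilon)$, and $P(N,1)$ holds at time $T$. Suppose that $P(N,\varepsilon)$ holds with $\varepsilon\ge\varepsilon_N$. By \eqref{eq:key} and \eqref{eq:slack}, an active follower obtains
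\[
\bar v_i'\le[\psi_N]_i+\omega_N+(1-\lambda)\varepsilon\le[\psi_N]_i+(1-\tfrac\lambda2)\varepsilon .
\]
Thus $P(N,\varepsilon)$ persists, and $P(N,(1-\frac\lambda2)\varepsilon)$ holds $T$ steps later. After $O(T\log\ell)$ steps, $P(N,\varepsilon_N)$ holds.

\textit{The front advances.} Suppose that $P(m,\varepsilon_m)$ holds with $m\ge1$. For a follower $i\ge m$, the closure of $I_i$ meets $\{|\xi|\ge r_m\}$. By Lemma~\ref{lem:profile}(a)--(b), both bounds in \eqref{eq:key} are then at most $\frac12-\varepsilon_m+2\omega_m<\frac12$. So $i$ chooses $+1$ when active. Using Lemma~\ref{lem:profile}(c) and \eqref{eq:slack}, every active follower $i$ therefore obtains
\begin{align*}
\bar v_i'&\le(1-\lambda)\big([h_{m-1}]_i+2\omega_m+\varepsilon_m\big)+\lambda[\chi_{m-1}]_i\\
&\le[\psi_{m-1}]_i+\varepsilon_m .
\end{align*}
Every follower $j$ adjacent to a seed has $[\psi_m]_j\le H\sigma_m$, by Lemma~\ref{lem:profile}(d). Since $\eta H\le\lambda$, an active seed $i$ obtains
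\begin{align*}
\bar v_i'&\le(1-\lambda)\big((1+\eta H)\sigma_m+\varepsilon_m\big)\\
&\le\sigma_{m-1}+\omega_m+(1-\lambda)\varepsilon_m\le\sigma_{m-1}+\varepsilon_m .
\end{align*}
Hence each agent that updates meets its requirements in $P(m-1,\varepsilon_m)$, which are stronger than those in $P(m,\varepsilon_m)$. So $P(m,\varepsilon_m)$ persists, and $P(m-1,\varepsilon_m)$ holds $T$ steps later. For $m\ge2$, this implies $P(m-1,\varepsilon_{m-1})$.

After $N=O(\ell^2)$ repetitions, $P(0,\varepsilon_1)$ holds. This means that $\vect x=\vect1$ and $\max_i\bar v_i\le\varepsilon_1<\frac12$. From then on no action changes, and $\max_i\bar v_i$ contracts by the factor $1-\lambda$ every $T$ steps.
\end{proof}

Together, the two theorems solve Problem~\ref{problem} up to constants.

\begin{corollary}\label{cor:tight}
Let Assumptions~\ref{a:window}--\ref{a:model} hold, with $\lambda,\beta,T$ fixed.

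(i) Let $J^*$ be the infimum of the effort that guarantees $t^*\le t$, over all control laws and all networks with $n$ agents, degree at most $\Delta$, and conductance at least $\Phi$. If $\Lambda=\min\{\sqrt t,\sqrt n,\Delta,1/\Phi\}\ge C_2T$, then
\[
C_1^{-1}\,n/\Lambda\le J^*\le C_2^2T^2\,n/\Lambda .
\]

(ii) Consider the ratio between the least effort $J(t^*)$ of a constant input and that of an arbitrary law. Its supremum over networks with $n$ agents is of order $\sqrt n$.
\end{corollary}
\begin{proof}
For (i), use \eqref{eq:effort}, and Theorem~\ref{th:pulse} with $\ell=\Lambda/(C_2T)$. For (ii), targeting everybody gives $J(t^*)\le nT$, while every law has $J(t^*)\ge\sqrt n/C_1$. Conversely, on the network with $\ell=\sqrt n$, the pulse costs at most $C_2T\sqrt n$, and every constant input costs at least $n/C_1^2$ by Corollary~\ref{cor:constant}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:pulse} also applies if the seeds stay targeted. So, for $\ell=\sqrt n$, a smallest constant target set, which is what~\cite[Algorithm~2]{source} seeks, has $O(\sqrt n)$ agents. By Corollary~\ref{cor:constant}, holding it until reversal costs at least of order $n^{3/2}$. Targeting everybody costs at most $nT$.
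\end{remark}

\section{Closed-loop Input Approach}\label{sec:feedback}

Theorem~\ref{th:lower} also certifies controllers on a given network. Consider the law that targets exactly the agents who would not strictly prefer $+1$ on their own:
\begin{equation}\label{eq:feedback}
\gamma_i=\begin{cases}1&\text{if }\alpha(\mat W\vect y)_i+(1-\alpha)(\mat A\vect x)_i\le0,\\0&\text{otherwise,}\end{cases}
\end{equation}
with $\iota=1$. It uses only the states of the neighbors of $i$ and involves no search over target sets. We analyze it for independent random activations, as in the simulations of~\cite{source}.

\begin{theorem}\label{th:feedback}
Under Assumption~\ref{a:model}, let each agent be active at each time independently with probability $\rho\in(0,1]$. Under \eqref{eq:feedback}, almost surely $\vect x(t)=\vect1$ for all $t\ge t^*$, $\vect y(t)\to\vect1$, and the input is eventually zero. Moreover,
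\[
\mathbb E[t^*]\le1+\frac{1+\ln n}{\rho},\qquad\mathbb E[J(\infty)]\le\frac{2n}{\rho\lambda}.
\]
This expected effort is at most
\[
\frac{2C_1}{\rho\lambda}\min\{\sqrt\tau,\sqrt n,\Delta,1/\Phi\}
\]
times that of any law whose reversal time is almost surely finite and has mean $\tau\le\infty$.
\end{theorem}
\begin{proof}
Every active agent chooses $+1$, whether targeted or not. Hence $\mathbb E[\bar u_i(t)]=(1-\rho)^t$ and $\mathbb P[t^*>t]\le\min\{1,n(1-\rho)^t\}$. Summing over $t$ gives the bound on $\mathbb E[t^*]$.

An active agent also obtains $\bar v_i'\le(1-\lambda)(\mat W\bar{\vect v})_i$. Since $\ip{\mat W\bar{\vect v}}{\vect1}=\ip{\bar{\vect v}}{\vect1}$, we get $\mathbb E\ip{\bar{\vect v}(t)}{\vect1}\le n(1-\rho\lambda)^t$. By \eqref{eq:feedback},
\[
\vect\gamma\le2\alpha\mat W\bar{\vect v}+2(1-\alpha)\mat A\bar{\vect u},
\]
so $\mathbb E\ip{\vect\gamma(t)}{\vect1}\le2n(1-\rho\lambda)^t$. Summing gives the bound on the effort. Summability also shows that $\bar{\vect v}(t)\to\vect0$ almost surely, and that the binary input eventually vanishes. Finally, by \eqref{eq:effort} and Jensen's inequality, any competing law has expected effort at least $n/(C_1\min\{\sqrt\tau,\sqrt n,\Delta,1/\Phi\})$.
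\end{proof}

For fixed $\lambda$ and $\rho$, the law in \eqref{eq:feedback} is thus optimal up to a constant whenever $\Delta$ or $1/\Phi$ is bounded. On every reciprocal network, it is within a factor $O(\sqrt{\log n})$ of any law that is at least as fast in expectation.

\section{Examples}\label{sec:examples}

Three examples show that the law depends on each main ingredient of Assumption~\ref{a:model}. In all of them $\Delta\le2$ and the agents have comparable weights. Yet, under Assumption~\ref{a:window}, one permanently controlled agent converts everybody.

\textit{No opinion exchange.} For $\lambda=1$ and $\beta<1$, actions follow the weighted majority rule. Take a path in which the link $\{i,i+1\}$ has weight $2n-i$, and commit agent $1$ to $+1$. Every other agent gives more than half of its weight to its predecessor, so the reversal takes at most $nT$ steps.

\textit{No reciprocity.} Take a directed ring in which each agent listens only to its predecessor on both layers, and target one agent. The agents reach $x_i=y_i=1$ one after another. Doubly stochastic weights are therefore not enough.

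\textit{No homogeneity.} Take an undirected ring, shared by both layers, with three repeating types $a,b,c$. The links $ab$, $bc$, $ca$ have weights $2,4,3$. The parameters $(\lambda_i,\beta_i)$ of the three types are $(0.99,0.5)$, $(0.01,1)$, and $(0.01,0.01)$. Then $\alpha_b=1$ and $\alpha_a,\alpha_c<0.02$. Target one agent of type $b$. The trajectory is non-decreasing and converges~\cite[Proposition~3]{source}.

Once an agent of type $b$ plays $+1$, the next $c$ and then the next $a$ follow, because $0.98\cdot\frac47$ and $0.98\cdot\frac35$ exceed $\frac12$. In the limit, this agent $a$ and the untargeted pair $b,c$ after it satisfy
\[
v_a\ge0.99,\quad p_b=\tfrac13(v_a+2v_c),\quad v_c\ge0.99^2\cdot\tfrac47\,p_b .
\]
These give $p_b>0.52$. So this agent $b$ switches too, and the cascade goes around the ring.

\section{Conclusion}\label{sec:conclusion}

For homogeneous agents on reciprocal networks, peer influence multiplies the effect of a broadcast by a factor of order at most $\min\{\sqrt t,\sqrt n,\Delta,1/\Phi\}$, whatever the control law. A single pulse attains this factor on suitable networks. A large saving over addressing everybody is therefore possible only for slow campaigns on networks with large degree and small conductance.

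We have not optimized the constants, so the results describe scaling and give no useful numerical bounds for small populations. Two questions remain open. The first is how to approximate the optimal effort on a given network when both $\Delta$ and $1/\Phi$ are large. The second is which heterogeneous populations, or which pairs of undirected layers with different degree sequences, obey the law beyond the range of Corollary~\ref{cor:robust}.

\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{prop:energy}}

We use a version of the potential of the game (see~\cite{hassan} for symmetric layers):
\begin{align*}
E(\vect u,\vect v)={}&\tfrac{\lambda(1-\alpha)}{\alpha}\ip{\vect u}{(\mat I-\mat A)\vect u}+\ip{\vect v}{(\mat I-\mat W)\vect v}\\
&+\tfrac{\lambda}{1-\lambda}\|\vect v-\vect u\|^2 .
\end{align*}
All three terms are nonnegative and vanish at time $0$. Consider the step of the upper process from $(\vect u,\vect v)$ at time $s$ to $(\vect u',\vect v')$. Write $\vect p=\vect p(s)$, $\vect a=\vect u'-\vect u$, and $\vect b=\vect v'-\vect v$. By Lemma~\ref{lem:compare}, $\vect a\in\{0,1\}^n$ and $\vect b\ge\vect0$. Hence $\ip{\vect a}{\mat A\vect a}\ge0$ and $\ip{\vect b}{\mat W\vect b}\ge0$.

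By self-adjointness, the increment of $\ip{\vect u}{(\mat I-\mat A)\vect u}$ is then at most $\ip{\vect a}{\vect1-2\mat A\vect u}$. The increment of $\ip{\vect v}{(\mat I-\mat W)\vect v}$ is at most
\begin{multline*}
\|\vect v'\|^2-\|\vect v\|^2-2\ip{\vect b}{\mat W\vect v}\\
=\|\vect v'-\vect p\|^2-\|\vect v-\vect p\|^2+2\ip{\vect b}{\vect g}.
\end{multline*}
For real $u,v,p$ we have the identity
\begin{multline*}
(v-p)^2+\tfrac{\lambda}{1-\lambda}(v-u)^2\\
=\lambda(u-p)^2+\tfrac{1}{1-\lambda}\big(v-(1-\lambda)p-\lambda u\big)^2 .
\end{multline*}
We apply it to each agent before and after the step, with the same $p_i$. By \eqref{eq:upper-v}, the last bracket equals $-(1-\lambda)q_i(s)$ before the step and $0$ after it. Also, $\|\vect u'-\vect p\|^2-\|\vect u-\vect p\|^2=\ip{\vect a}{\vect1-2\vect p}$. So the increment of $E$ is at most
\begin{multline*}
\tfrac\lambda\alpha\ip{\vect a}{\vect1-2\alpha\vect p-2(1-\alpha)\mat A\vect u}\\
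+2\ip{\vect b}{\vect g}-(1-\lambda)\|\vect q(s)\|^2 .
\end{multline*}
If $a_i=1$, then \eqref{eq:upper-u} gives $1-2\alpha p_i-2(1-\alpha)(\mat A\vect u)_i\le2(1-\alpha)g_i$. Since $\alpha>\frac12$, the first term is at most $2\lambda\ip{\vect a}{\vect g}$.

The increments $\vect a$ and $\vect b$ telescope over time. Using $u_i\le1$ and $v_i\le1/\lambda$, we obtain
\[
E(\vect u(s),\vect v(s))+(1-\lambda)\sum_{r<s}\|\vect q(r)\|^2\le\frac{4\ip{\vect g}{\vect1}}{\lambda}
\]
for every $s$. The right side equals $\lambda(1-\lambda)B$. This gives the first and fourth bounds, as well as $\|\vect v(s)-\vect u(s)\|^2\le(1-\lambda)^2B$. The third bound follows from $\vect v(s+1)-\vect u(s+1)=(1-\lambda)(\vect p(s)-\vect u(s+1))$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:profile}}

(a) Take $\xi=(r,0)$ with $r\ge r_m$. If $|\xi+z|<r_m$, then
\[
z_1<\sqrt{r_m^2-z_2^2}-r\le-\frac{z_2^2}{2r_m}\le-\frac{\kappa_mz_2^2}{2}.
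\]
In particular $z_1<0$. The kernel of $G^k$ is radial, so $G^k\chi_m(\xi)\le\frac12$ for all $k\ge1$. The displayed inequality also excludes the set $\{|z_2|\le\frac12,\ -\kappa_mz_2^2/2\le z_1\le0\}$. This set lies in the left half of the unit disk and has area $\kappa_m/24$. Since $24\pi<80$, we get $G\chi_m(\xi)\le\frac12-\kappa_m/80$. The term $k=1$ has weight $\lambda$ in $h_m$, so $h_m(\xi)\le\frac12-\lambda\kappa_m/80$.

(b) The width of $I_j$ is at most $\min\{\eta,\eta^2/r_j\}\le2\eta\kappa_j$. If $0\le f\le1$, then $Gf$ is $1$-Lipschitz, because shifting a unit disk by $z$ uncovers an area of at most $2|z|$. So the radial function $G^k\chi_m$ oscillates by at most $2\eta\kappa_j$ on the closure of $I_j$.

If $r_j\le r_m-k$, it equals $1$ there. Otherwise $1+r_m\le(1+k)(1+r_j)$, which gives $\kappa_j\le2k\kappa_m$. In both cases the oscillation is at most $4\eta k\kappa_m$. The claim follows from $\lambda\sum_{k\ge1}k(1-\lambda)^{k-1}=1/\lambda$.

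(c) The part of a circle inside a unit disk lies on the boundary of a convex subset of that disk, so it has length at most $2\pi$. Hence $G(\chi_m-\chi_{m-1})$ is at most twice the width of $I_m$, and so at most $4\eta\kappa_m\le\omega_m$. Further averaging preserves this bound.

(d) By radial symmetry, we may assume $|\xi-\zeta|\le3$. The kernel of $G^5$ is continuous and positive on $\{|z|\le4\}$. So there is an absolute constant $c_0>0$ with $G^5f(\xi)\ge c_0\,Gf(\zeta)$ for all $f\ge0$. Taking $f=G^{k-1}\chi_m$ and summing over $k$ gives $h_m(\xi)\ge c_0(1-\lambda)^4h_m(\zeta)$.

If $1\le|\zeta|<r_m$, the unit disk around $\zeta$ contains a disk of radius $\frac12$ on which $\chi_m=1$. Then $h_m(\zeta)\ge\lambda/4$. Therefore $\psi_m(\zeta)\le5h_m(\zeta)$ whenever $|\zeta|\ge1$, and we may take $H=5/(c_0(1-\lambda)^5)$. \qed

\end{document}
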